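# PROPORTIONAL HAZARDS MODELS WITH MARKS THAT RESPOND TO TREATMENT

Claude

*Autonomous unpublished manuscript*

In the mark-specific proportional hazards model of Sun, Gilbert and McKeague, one regression function is read as the efficacy of a vaccine against viruses with a given mark. The mark is measured after infection, however, and a vaccine that prevents nothing can produce the same curve by changing the virus. This article asks whether a trial can tell the two apart. We impose proportional hazards on an unobserved infecting strain and let the recorded mark depend on that strain through an unknown kernel in each arm. If the model also fits the recorded marks, then one covariate with three values and a strictly monotone coefficient identifies efficacy against acquisition. Two values do not suffice. We construct confidence bands that are valid in finite samples, and prove by matching lower bounds that their widths have the optimal order. For cumulative efficacy this order is $(\log n/n)^{(s+1)/(4s+5)}$ when the efficacy curve has $s$ derivatives. It improves to $(\log n/n)^{(s+1)/(2s+5)}$ when protection depends on the strain only through the mark it would have under placebo.

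*Key words and phrases.* Competing risks, confidence bands, measurement error, minimax rate, sieve analysis, vaccine efficacy.

**1. Introduction.** Sun, Gilbert and McKeague [16] extended the cause-specific Cox model of Prentice et al. [12] to a continuous cause of failure, or mark, $V\in[0,1]$. With a vaccine indicator $r\in\{0,1\}$ and a further covariate $z$, their model for the mark-specific hazard is

$$\lambda(t,v\mid r,z)=\lambda_0(t,v)\exp\{\beta_1(v)r+\beta_2(v)z\}.\tag{1}$$

In their application, $V$ is the genetic distance between a participant's virus and the vaccine strain. They estimate $\mathrm{VE}(v)=1-e^{\beta_1(v)}$ and give root-$n$ bands for $\mathrm{CV}(v)=\int_a^v\mathrm{VE}(x)\,dx$.

The virus is sequenced after it has replicated in a host whose immune system the vaccine has altered. Consider the example in Section 3 of [16], where the hazard is $1$ under placebo and $2v$ under vaccine. It is read there as protection for $v<1/2$ and increased risk for $v>1/2$. Exactly the same data arise if the vaccine has no effect on infection and turns each mark $V$ into $\sqrt V$.

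The sieve analysis literature calls these mechanisms *acquisition* and *post-infection* effects [5, 6]. The distinction is a practical one: the vaccine in the Step trial gave no protection, yet it left a genetic imprint on breakthrough viruses [13]. It is therefore natural to ask when $\mathrm{VE}(v)$ measures the prevention of infection, and how accurately this can be established.

We show that the answer lies in $\beta_2(v)$, which is usually treated as a nuisance. Suppose that the covariate acts log-linearly on the rate of infection by each strain. If strains with different coefficients are recorded under one mark, the log hazard of that mark becomes strictly convex in $z$. Log-linearity at three values of $z$ rules this out. The coefficient then serves as a label that follows a strain from one arm to the other, whatever the vaccine does to its mark. Mixing is visible only at second order, which makes the resulting rates of convergence nonstandard.

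Earlier work on imperfectly observed marks includes methods for marks missing at random [15] and for causes misclassified at known rates [17]. Here the distortion is unknown and differs between the arms. The closest identification results are those of Wu and Mao [18] and Shahn and Madigan [14]. They recover the joint law of potential outcomes from strata that share a transition kernel, under a rank condition requiring at least as many strata as outcome categories. Instrumental variable methods for continuous measurement error use completeness instead [7]. Under our different assumptions, three strata suffice for a continuous mark, and neither arm need be recorded correctly.

Several ingredients are classical. The use of three test functions and positivity is that of Korovkin [9]; see Lindsay [10] for moment criteria for mixing. The exponent $1/4$ is familiar from overfitted mixtures [2]. Our bands follow Donoho [3] in optimizing over a confidence set, which is calibrated across scales as in Dümbgen and Spokoiny [4]. The lower bounds use the testing argument of Low [11]. To our knowledge, the identification theorem and the rates are new.

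Section 2 presents the model, the identification theorem, the bands and their optimality. Section 3 gives examples, and Section 4 discusses the assumptions. All proofs are in the Appendix.

## 2. Mark-specific model with a hidden strain.

2.1. *Model and estimand.* Follow-up ends at time $\tau$. We observe $n$ i.i.d. copies of the covariates $(R,Z)$, the right-censored infection time $X$, the infection indicator and, for the infected, the mark $V$. Censoring is independent of the infection time and mark given $(R,Z)$. Unless stated otherwise, $Z$ takes the three values $z_-<0<z_+$. Fix an interval $[a,b]\subset(0,1)$.

The infecting strain $U$ is an unobserved element of a standard Borel space $\mathcal U$. We assume that its hazard is

$$\nu(t,du)\,q(u)^r e^{\theta(u)z},\qquad 0\le q\le Q,\quad|\theta|\le M,\tag{2}$$

where $\nu(du)=\int_0^\tau\nu(t,du)\,dt$ is a finite measure. Thus $1-q(u)$ is the efficacy against acquisition of strain $u$. In arm $r$, the recorded mark is drawn from a Markov kernel $K_r(u,\cdot)$, so the observed hazard is

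$$\lambda(t,dv\mid r,z)=\int q(u)^re^{\theta(u)z}K_r(u,dv)\,\nu(t,du).\tag{3}$$

We call $H=(\nu,q,\theta,K_0,K_1)$ a *hidden model*. The kernels are unrestricted, and can represent within-host evolution and sequencing error. The label $u$ may include the time of infection, so $q$, $\theta$ and $K_r$ may vary with time.

Put $\pi_r(du,dv)=q(u)^rK_r(u,dv)\nu(du)$, and for $A\subset[0,1]$ define

$$\Lambda_{rz}(A)=\int_{\mathcal U\times A}e^{\theta(u)z}\,d\pi_r,\qquad\rho(A)=\int_{\mathcal U\times A}q(u)\,d\pi_0 .$$

The six measures $\Lambda_{rz}$ are the observed hazards integrated over $[0,\tau]$. The measure $\rho$ is counterfactual. It is the cumulative hazard under vaccine, at $z=0$, with each infection classified by the mark it would have had under placebo. With $\bar q=d\rho/d\Lambda_{00}$, the *acquisition efficacy* and its cumulative version are

$$\mathrm{AE}(v)=1-\bar q(v),\qquad\mathrm{CA}(v)=\int_a^v\mathrm{AE}(x)\,dx.\tag{4}$$

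Model (1) is generated by the *face-value* hidden model, in which $U=V$, $q=e^{\beta_1}$, $\theta=\beta_2$ and $K_r(u,\cdot)$ is the point mass at $u$. In that model $\mathrm{AE}=\mathrm{VE}$. The question is whether other hidden models generate the same data.

2.2. *Identification.* We allow an interaction term, which keeps the model within the class studied in [16]:

$$\lambda(t,v\mid r,z)=\lambda_0(t,v)\exp\{\beta_1(v)r+\beta_2(v)z+\beta_3(v)rz\}.\tag{5}$$

Here $\lambda_0>0$, and $\beta_2$ and $\beta_3$ are continuous. Write $m(v)=\int_0^\tau\lambda_0(t,v)\,dt$.

THEOREM 1. (a) *Suppose that $Z$ takes three values, that* (5) *holds and that $\beta_2$ is strictly monotone. In every hidden model that generates* (5), *$\rho$ is the image of $\Lambda_{10}$ under*

$$\gamma=\beta_2^{-1}\circ(\beta_2+\beta_3).$$

*Hence $\mathrm{AE}$ is identified. If $\beta_3=0$, then $\mathrm{AE}=\mathrm{VE}$ almost everywhere.*

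(b) *Suppose that $Z\in\{0,1\}$ and that* (1) *holds with $|\beta_2|<M$. Let $k:[0,\tau]\times[0,1]\to[0,Q]$ be any measurable function such that*

$$\int_0^1k(t,v)\lambda(t,v\mid0,z)\,dv=\int_0^1\lambda(t,v\mid1,z)\,dv,\qquad z=0,1,\quad t\le\tau .$$

*Then some hidden model generates* (1) *and has $\bar q(v)=\int_0^\tau k(t,v)\lambda_0(t,v)\,dt/m(v)$.*

In part (b), the constraints on $k$ do not involve the marks of the vaccine recipients at all. Suppose that $\lambda_0$ is bounded and bounded away from zero, and that $e^{\beta_1}$ stays away from $0$ and $Q$. We may then take $k=e^{\beta_1}+\eta\psi/\lambda_0$, for small $\eta$ and any bounded $\psi(v)$ orthogonal to $1$ and $e^{\beta_2}$ in $L^2[0,1]$. So with a binary covariate AE is not identified, however the circulating strains change over time.

Part (a) rests on one identity. The function

$$\Phi(d)=\frac{e^{z_+d}-1}{z_+}+\frac{e^{z_-d}-1}{|z_-|}$$

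is strictly convex, with $\Phi(0)=\Phi'(0)=0$. For any bounded function $\beta$ and any hidden model,

$$\int\Phi\{\theta(u)-\beta(v)\}\,d\pi_r=\sum_{z=z_\pm}\frac1{|z|}\Big\{\int e^{-z\beta}\,d\Lambda_{rz}-\Lambda_{r0}[0,1]\Big\}.\tag{6}$$

The right side is observable. The left side measures how far the hidden coefficient is from being the function $\beta$ of the recorded mark.

2.3. *Stability.* Write $\|f\|_s=\max_{j\le s}\sup|f^{(j)}|$. Fix an integer $s\ge0$ and a constant $L$. Let $\mathcal H_s$ be the class of hidden models in which $\Lambda_{00}$ has a density $m$, and

$$m\ge1/L,\qquad\|m\|_2\le L,\qquad\|\bar q\|_s\le L.$$

For $s=0$, the last condition only bounds $\bar q$. No smoothness is imposed on $\theta$, $K_0$ or $K_1$ themselves, and the observed law need not satisfy (1).

For $s\ge1$, let $\mathcal H_s^\circ$ be the subclass in which $q(u)=\bar q(v)$ for $\pi_0$-almost all $(u,v)$. In this subclass the placebo mark captures everything about the strain that matters for protection. The vaccine may still change the mark arbitrarily.

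We study inference at a law $P^*$ that satisfies the following condition, and mark its quantities with an asterisk.

CONDITION A.

- (A.1) Model (1) holds. The function $\beta_1$ is Lipschitz, and $\beta_2$ is twice continuously differentiable with $\beta_2'\ne0$ on $[0,1]$.
- (A.2) The face-value model belongs to $\mathcal H_s$.
- (A.3) $P^*(R=r,Z=z,X\ge\tau)>\kappa$ for all $(r,z)$, where $\kappa>0$ is a given constant.

Below, VE and CV always refer to $P^*$. For a hidden model $H$, measure the lack of fit at scale $h$ by

$$\delta_h=\frac1h\max_{r,z}\ \sup_{|I|\le h}|\Lambda_{rz}(I)-\Lambda^*_{rz}(I)|,\tag{7}$$

where $I$ ranges over subintervals of $[0,1]$.

THEOREM 2. *Under* (A.1) *and* (A.2), *there is a constant $C$ such that, for every $H\in\mathcal H_s$ and $0<h\le\min(a,1-b)$,*

$$\sup_{a\le v\le b}|\mathrm{CA}(v)-\mathrm{CV}(v)|\le C\big(h^{s+1}+\delta_h/h+\delta_h^{1/2}\big).$$

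*For $H\in\mathcal H_s^\circ$, the term $\delta_h^{1/2}$ can be omitted.*

In particular, suppose that the densities of the $\Lambda_{rz}$ are within a small $\delta$ of those under (1). Taking $h=\delta^{1/2}$ shows that CV is within $C\delta^{1/2}$ of CA. Example 2 shows that the square root cannot be improved.

2.4. *Confidence bands for acquisition efficacy.* In group $(r,z)$, let $Y_{rz}(t)$ be the number at risk, and let $N_{rz}(t,I)$ count the observed infections with marks in $I$. The estimator of Huang and Louis [8] is

$$\hat\Lambda_{rz}(I)=\int_0^\tau N_{rz}(dt,I)/Y_{rz}(t).$$

For $0\le j\le\lceil\log_2n\rceil$, partition $[0,1]$ into the dyadic intervals of length $2^{-j}$. Put $x_j=\log(24\cdot4^j/\alpha)$ and $y=\kappa n$.

Let $\mathcal H$ be either $\mathcal H_s$ or $\mathcal H_s^\circ$. If some $Y_{rz}(\tau)<y$, set $\mathcal C_n=\mathcal H$. Otherwise, let $\mathcal C_n$ consist of all $H\in\mathcal H$ such that

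$$|\hat\Lambda_{rz}(I)-\Lambda_{rz}(I)|\le\{2x_j\Lambda_{rz}(I)/y\}^{1/2}+x_j/(3y)\tag{8}$$

for all $r,z,j$ and all dyadic $I$ of length $2^{-j}$.

The band for CA is given at each $v\in[a,b]$ by the infimum and supremum of $\mathrm{CA}(v)$ over $\mathcal C_n$. In the same way we obtain a band for AE when $s\ge1$. We also obtain an interval for $\int g\,\mathrm{AE}$, where $g\not\equiv0$ is a fixed $C^2$ weight supported in $[a,b]$. The width of a band means its maximal width on $[a,b]$. Probabilities are outer probabilities where necessary.

TABLE 1. *Optimal widths $w_n$*

| Target | $\mathcal H_s$ | $\mathcal H_s^\circ$ |
|---|---|---|
| $\mathrm{CA}(v)$, $v\in[a,b]$ | $(\log n/n)^{(s+1)/(4s+5)}$ | $(\log n/n)^{(s+1)/(2s+5)}$ |
| $\mathrm{AE}(v)$, $v\in[a,b]$ | $(\log n/n)^{s/(4s+5)}$ | $(\log n/n)^{s/(2s+5)}$ |
| $\int g\,\mathrm{AE}$ | $n^{-1/4}$ | $n^{-1/2}$ |

THEOREM 3. *For every $n$ and every $H\in\mathcal H$, the bands and the interval cover their targets simultaneously with probability at least $1-\alpha$. Under Condition A, their widths are $O_p(w_n)$, with $w_n$ as in Table 1.*

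Coverage thus requires neither model (1) nor any variation in $\beta_2$. Those conditions are what make the bands narrow.

The proofs of Theorems 2 and 3 use (1) only through the form of the six measures $\Lambda^*_{rz}$. They therefore extend to (5) when $\gamma$ is a bi-Lipschitz bijection of $[0,1]$. Indeed, replacing each vaccine-arm mark $v$ by $\gamma(v)$ removes the interaction from these measures. It leaves $\rho$ and the placebo arm of every hidden model unchanged, and multiplies $\delta_h$ by at most a constant. The same widths follow whenever the relabelled measures meet the requirements of Condition A. The bands themselves do not use $\gamma$.

2.5. *Optimality.* The next result allows $Z$ to be any bounded covariate.

THEOREM 4. *Let $P^*$ satisfy* (1), *with $\lambda_0$ bounded away from zero. Suppose that $\lambda_0$, $\beta_1$ and $\beta_2$ are infinitely differentiable in $v$, that each of them and each of their derivatives is bounded, and that the face-value model satisfies the bounds involving $L$, $M$ and $Q$ strictly.*

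*Take any entry of Table 1, and any band or interval for its target with asymptotic coverage at least $1-\alpha$ uniformly over its class. For every $\epsilon>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}P^*(\text{width}\ge c\,w_n)\ge1-2\alpha-\epsilon .$$

So three covariate values already attain the best order available with any number of values.

**3. Examples.** We give two exact illustrations.

*Example 1.* Add a covariate $z\in\{-1,0,1\}$ to the example of the Introduction. Take $U\in[0,1]$, $\nu(t,du)=du$ and $\theta(u)=u$, with $V=U$ under placebo.

A vaccine with $q(u)=2u$ that leaves marks alone has hazard $2v\,e^{vz}$. A vaccine with $q\equiv1$ that replaces $U$ by $\sqrt U$ has hazard $2v\,e^{v^2z}$. Both satisfy (5) with $\mathrm{VE}(v)=1-2v$.

For the first vaccine, $\beta_3=0$, and Theorem 1 gives $\mathrm{AE}(v)=1-2v$. For the second, $\beta_3(v)=v^2-v$ and $\gamma(v)=v^2$. The image of $2v\,dv$ under $\gamma$ is uniform, so Theorem 1 gives $\mathrm{AE}\equiv0$. In each case, no other acquisition efficacy is compatible with the data. The interaction records the post-infection effect.

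*Example 2.* Let $P^*$ be as in Theorem 4, and take the hidden model (14) of the Appendix with a small fixed $h$. Each placebo mark conceals two strains, whose coefficients differ by $O(\eta)$ and against which the vaccine is unequally effective. The observed hazards differ from (1) by $O(\eta^2)$, while CA differs from CV by an amount of exact order $\eta$.

With $\eta=n^{-1/4}$, the resulting laws are contiguous to $P^*$. Any band that lies within $o_p(n^{-1/4})$ of CV under $P^*$ then covers CA with probability tending to zero. This applies to every root-$n$ band for CV, and no goodness-of-fit test detects the departure consistently.

For twice differentiable efficacy, as assumed in [16], the cost can be read from Table 1. Apart from logarithms, the exponent $1/2$ for cumulative efficacy becomes $1/3$ in $\mathcal H_2^\circ$ and $3/13$ in $\mathcal H_2$.

**4. Discussion.** A proportional hazards fit to recorded marks can establish that $\mathrm{VE}(v)$ describes acquisition, without any model for within-host evolution. This requires a covariate whose coefficient varies with the mark. A risk score could play this role if participants with different scores are exposed to different viruses, a possibility noted in [16].

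The identifying assumption is (2)–(3): the covariate acts log-linearly on each strain and does not modify $q$ or $K_r$. It cannot be fully checked from the data. For example, strain-level effects that are log-concave in $z$ could cancel the convexity produced by mixing. Our constants also deteriorate as $\beta_2$ flattens. Far from model (5), the bands remain valid but need not shrink.

We have treated the bands for a discrete covariate only. They are defined by an optimization problem, and their constants are conservative. We have not developed an algorithm or studied their numerical performance. Theorem 4 shows that better calibration could improve the constants, but not the order of the widths.

## APPENDIX

Throughout, $C$ denotes a constant that does not depend on $n$, $h$ or the hidden model.

PROOF OF THEOREM 1. (a) Under (5), $d\Lambda_{rz}=e^{z(\beta_2+r\beta_3)}d\Lambda_{r0}$. The right side of (6) therefore vanishes for $\beta=\beta_2+r\beta_3$. Since $\Phi(d)>0$ for $d\neq0$,

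$$\theta(u)=\beta_2(v)+r\beta_3(v)\qquad\pi_r\text{-almost everywhere}.$$

The case $r=0$ shows that $\xi(u)=\beta_2^{-1}(\theta(u))$ is defined $\nu$-almost everywhere, and that $K_0(u,\cdot)$ is the point mass at $\xi(u)$. Hence $\rho$ is the image of $q\,d\nu$ under $\xi$. The case $r=1$ gives $\xi(u)=\gamma(v)$, $\pi_1$-almost everywhere. The marginals of $\pi_1$ are $q\,d\nu$ and $\Lambda_{10}$, which proves the claim. If $\beta_3=0$, then $d\rho=d\Lambda_{10}=e^{\beta_1}d\Lambda_{00}$.

(b) Define $p_\pm(v)>0$ by $p_++p_-=1$ and $p_+e^M+p_-e^{-M}=e^{\beta_2}$. Take $u=(t,v,\pm)$, and let $\nu(t,\cdot)$ have density $\lambda_0(t,v)p_\pm(v)$ in $v$ on the strains with first coordinate $t$. Set $\theta(u)=\pm M$ and $q(u)=k(t,v)$. Let $K_0(u,\cdot)$ be the point mass at $v$, and let $K_1(u,\cdot)$ have density proportional to $\lambda_0(t,\cdot)e^{\beta_1}p_\pm$.

Each $p_\pm$ is a linear combination of $1$ and $e^{\beta_2}$. The constraints on $k$ therefore give $\int k\lambda_0p_\pm\,dv=\int e^{\beta_1}\lambda_0p_\pm\,dv$. It follows that (3) has density $\lambda_0e^{\beta_1r}\sum_\pm p_\pm e^{\pm Mz}$, which equals (1) for $z=0,1$. The formula for $\bar q$ is immediate. $\square$

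For the next two lemmas, assume (A.1) and (A.2). Fix $H\in\mathcal H_s$ and $0<h\le1$, and write $\delta=\delta_h$ and $\Delta_{rz}=\Lambda_{rz}-\Lambda^*_{rz}$. Extend $\beta_2$ linearly beyond $[0,1]$, so that it is a bi-Lipschitz bijection of $\mathbb R$ with Lipschitz derivative. Put $\xi(u)=\beta_2^{-1}(\theta(u))$, which is bounded by $C$. For Lipschitz $\phi$, let

$$|\phi|_I=\sup_I|\phi|+\int_I|\phi'|.$$

This norm is submultiplicative.

LEMMA A.1. *For every interval $I\subset[0,1]$ with $|I|\le h$, every Lipschitz $\phi$ and $r=0,1$,*

$$\Big|\int_I\phi\,d\Delta_{rz}\Big|\le h\delta|\phi|_I,\tag{9}$$

$$\int_{\mathcal U\times I}(\xi-v)^2\,d\pi_r\le Ch\delta,\qquad\Big|\int_{\mathcal U\times I}\phi(v)(\xi-v)\,d\pi_r\Big|\le Ch\delta|\phi|_I.\tag{10}$$

PROOF. If $x_0$ is the left endpoint of $I$, then

$$\int_I\phi\,d\Delta_{rz}=\phi(x_0)\Delta_{rz}(I)+\int_I\phi'(x)\Delta_{rz}(I\cap(x,1])\,dx.$$

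This gives (9). Next let $d=\theta(u)-\beta_2(v)$. Since $e^{-z\beta_2}d\Lambda^*_{rz}=d\Lambda^*_{r0}$,

$$\int_{\mathcal U\times I}\phi(v)(e^{zd}-1)\,d\pi_r=\int_I\phi e^{-z\beta_2}\,d\Delta_{rz}-\int_I\phi\,d\Delta_{r0}.\tag{11}$$

By (9), this is at most $Ch\delta|\phi|_I$ in absolute value.

Taking $\phi=1$ and $z=z_\pm$ gives $\int_{\mathcal U\times I}\Phi(d)\,d\pi_r\le Ch\delta$. As $d$ is bounded, $d^2\le C\Phi(d)$, and also $|\xi-v|\le C|d|$. This proves the first bound in (10). For the second, write

$$\xi-v=\frac{e^{z_+d}-1}{z_+\beta_2'(v)}+O(d^2).$$

Apply (11) to $\phi/\beta_2'$, and bound the remainder by $C\sup_I|\phi|\int_{\mathcal U\times I}\Phi(d)\,d\pi_r$. $\square$

LEMMA A.2. *Let $v_0\in[0,1]$. Let $F\in C^2(\mathbb R)$ be constant on each side of $[v_0-h,v_0+h]$, with $|F^{(j)}|\le Ch^{-j}$ for $j=0,1,2$. Then*

$$\Big|\int_0^1F(\bar q-e^{\beta_1})\,dv\Big|\le C(\delta/h+\delta^{1/2}).$$

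*For $H\in\mathcal H_s^\circ$, the term $\delta^{1/2}$ can be omitted.*

PROOF. Let $m$ be the density of $\Lambda_{00}$ under $H$. Extend $1/m$ linearly beyond $[0,1]$, and put $f=F/m$. On a fixed compact interval containing $[0,1]$ and the range of $\xi$, we have $|f|\le C$. For $j=1,2$, we have $|f^{(j)}|\le Ch^{-j}$ on $[v_0-h,v_0+h]$ and $|f^{(j)}|\le C$ elsewhere, almost everywhere.

Put $\omega(v)=(h+|v-v_0|)^{-2}$. We claim that, for $v\in[0,1]$,

$$|f(\xi)-f(v)-f'(v)(\xi-v)|\le C\omega(v)(\xi-v)^2.\tag{12}$$

Taylor's formula gives this if $|v-v_0|\le2h$, and also if the segment from $v$ to $\xi$ avoids $[v_0-h,v_0+h]$. In the remaining case the left side is at most $C$, while $|\xi-v|\ge|v-v_0|-h\ge(h+|v-v_0|)/3$. So (12) holds there too.

Partition $[0,1]$ into $\lceil1/h\rceil$ intervals $I$ of equal length. At most six of them meet $[v_0-h,v_0+h]$. The bounds on $f$ and the summability of $\sum j^{-2}$ give

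$$\sum_I(|f|_I+|f'|_I)\le C/h,\qquad\sum_I\sup_I\omega\le C/h^2.\tag{13}$$

Since $d\Lambda^*_{10}=e^{\beta_1}d\Lambda^*_{00}$,

$$\int_0^1F(\bar q-e^{\beta_1})\,dv=\Big(\int f\,d\rho-\int f\,d\Lambda_{10}\Big)+\int f\,d\Delta_{10}-\int fe^{\beta_1}\,d\Delta_{00}.$$

By (9) and (13), the last two terms are $O(\delta)$. The measures $q\,d\pi_0$ and $d\pi_1$ have the same $u$-marginal, so

$$\int f\,d\rho-\int f\,d\Lambda_{10}=\int\{f(\xi)-f(v)\}\,d\pi_1-\int\{f(\xi)-f(v)\}q(u)\,d\pi_0.$$

Expand both integrands by (12). By (10), (13) and $q\le Q$, the quadratic remainders contribute $O(\delta/h)$, and the linear term under $\pi_1$ contributes $O(\delta)$.

It remains to bound $\int f'(v)(\xi-v)q(u)\,d\pi_0$. We have $\pi_0(\mathcal U\times I)\le Lh$. By the Cauchy–Schwarz inequality and (10), the integral is at most

$$Q\sum_I|f'|_I\,(Lh)^{1/2}(Ch\delta)^{1/2}\le C\delta^{1/2}$$

in absolute value. In $\mathcal H_s^\circ$, we may instead replace $q(u)$ by the Lipschitz function $\bar q(v)$. Then (10) with $\phi=f'\bar q$ gives the bound $C\delta$. $\square$

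PROOF OF THEOREM 2. Put $D(v)=\int_0^v(\bar q-e^{\beta_1})$. Then $\mathrm{CV}(v)-\mathrm{CA}(v)=D(v)-D(a)$ and $|D^{(s+1)}|\le2L$.

Choose a smooth kernel $G$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s$. For $v_0\in[a,b]$, let $F(v)=\int_{(v-v_0)/h}^\infty G$. Integration by parts and Taylor's formula give

$$\int_0^1FD'\,dv=\int G(x)D(v_0+hx)\,dx=D(v_0)+O(h^{s+1}).$$

Lemma A.2 bounds the left side, uniformly in $v_0$. $\square$

PROOF OF THEOREM 3. *Coverage.* Fix $r,z$ and $I$. Write $Y=Y_{rz}$, and let $A$ be the compensator of $N=N_{rz}(\cdot,I)$, so that $dA=Y(t)\lambda(t,I\mid r,z)\,dt$. Put $W=1\{Y\ge y\}/Y$ and $S_t=\int_0^tW\,d(N-A)$. On the event $Y(\tau)\ge y$, we have $S_\tau=\hat\Lambda_{rz}(I)-\Lambda_{rz}(I)$.

The process $\exp\{\zeta S_t-\int_0^t(e^{\zeta W}-1-\zeta W)\,dA\}$ is a supermartingale. Also $W\le1/y$ and $\int W^2dA\le\Lambda_{rz}(I)/y$. Hence, for $|\zeta|<3y$,

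$$\log Ee^{\zeta S_\tau}\le\frac{\zeta^2\Lambda_{rz}(I)/y}{2\{1-|\zeta|/(3y)\}}.$$

By the sub-gamma tail bound ([1], Section 2.4), $|S_\tau|$ exceeds the right side of (8) with probability at most $2e^{-x_j}$. Since $6\sum_j2^j\cdot2e^{-x_j}\le\alpha$, the true model lies in $\mathcal C_n$ with probability at least $1-\alpha$.

*Width.* By (A.3), all $Y_{rz}(\tau)\ge y$ with probability tending to one. Apply the preceding bound to $P^*$ with an arbitrary level $\alpha'$ in place of $\alpha$. Combine it with (8) and $\Lambda^*_{rz}(I)\le C|I|$, and solve the resulting quadratic inequality. With probability at least $1-\alpha'-o(1)$, every $H\in\mathcal C_n$ then satisfies

$$|\Delta_{rz}(I)|\le C\big[\{(j+1)2^{-j}/n\}^{1/2}+(j+1)/n\big]$$

for all dyadic $I$ of length $2^{-j}$, $j\le\lceil\log_2n\rceil$. Here $C$ depends on $\alpha'$.

An interval of length at most $h$ is a disjoint union of at most two dyadic intervals of each length $2^{-j}\le h$, together with a remainder covered by two intervals of the finest level. The remainder has mass at most $C\log n/n$ under both $\Lambda_{rz}$ and $\Lambda^*_{rz}$. Summing over $j$ gives, uniformly over $\mathcal C_n$,

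$$\delta_h\le C\Big[\Big\{\frac{\log(e/h)}{nh}\Big\}^{1/2}+\frac{(\log n)^2}{nh}\Big].$$

For $\mathcal H_s$, take $h=(\log n/n)^{1/(4s+5)}$, so that $\delta_h\le Ch^{2s+2}$. For $\mathcal H_s^\circ$, take $h=(\log n/n)^{1/(2s+5)}$, so that $\delta_h\le Ch^{s+2}$. In both cases Theorem 2 gives $\sup|\mathrm{CA}-\mathrm{CV}|\le Ch^{s+1}$. This is the first row of Table 1.

The second row follows by applying to $\mathrm{CA}-\mathrm{CV}$ the interpolation inequality on $[a,b]$,

$$\sup|f'|\le C\big(h^{-1}\sup|f|+h^s\sup|f^{(s+1)}|\big).$$

The third follows from Lemma A.2 with $F=g$, $v_0=1/2$ and $h=1$, since $\delta_1\le Cn^{-1/2}$. $\square$

PROOF OF THEOREM 4. Write $\lambda^*$ for the hazard (1), and put $q^*=e^{\beta_1}$. Let $\phi\ge0$ be smooth and supported in $(-1/2,1/2)$, with $\phi(0)=1$. Take $v_0\in[a+2h,b-2h]$ and a small $\eta>0$. The laws of the covariates and censoring times are those of $P^*$ throughout.

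*Alternatives in $\mathcal H_s$.* Put $\sigma(v)=\eta h^{s+1}\phi((v-v_0)/h)$ and $T_\varepsilon(v)=v+\varepsilon\sigma(v)$, for $\varepsilon=\pm1$. Each $T_\varepsilon$ is an increasing diffeomorphism of $[0,1]$. For $u=(v,\varepsilon)$ and a small fixed $c_0>0$, define

$$\begin{gathered}\nu(t,dv,\varepsilon)=\tfrac12\lambda_0(t,T_\varepsilon(v))\,dv,\qquad\theta(u)=\beta_2(T_\varepsilon(v)),\\ q(u)=(1+c_0\varepsilon)\,q^*(T_\varepsilon(v))\,T_\varepsilon'(v).\end{gathered}\tag{14}$$

Let the mark be $v$ under placebo and $T_\varepsilon(v)$ under vaccine.

By a change of variables, the vaccine-arm hazard equals $\lambda^*$ exactly. The placebo hazard is

$$\tfrac12\sum_\varepsilon\lambda^*(t,v+\varepsilon\sigma(v)\mid0,z)=\lambda^*(t,v\mid0,z)+O(\sigma(v)^2).$$

Thus the hazards differ by $O(\eta^2h^{2s+2})$, and only where $|v-v_0|<h/2$.

Writing $p=m^*q^*$, we have

$$m=\tfrac12\sum_\varepsilon m^*\circ T_\varepsilon,\qquad m\bar q=\tfrac12\sum_\varepsilon(1+c_0\varepsilon)(p\circ T_\varepsilon)T_\varepsilon'.$$

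Since $\|\sigma\|_{s+1}\le C\eta$, it follows that $\|\bar q-q^*\|_s\le C\eta$. Also $\|m-m^*\|_2\le C\eta$. This is immediate for $s\ge1$. For $s=0$, the derivative $\sigma''$ enters $m''$ only through $\frac12\{m^{*\prime}(T_+)-m^{*\prime}(T_-)\}\sigma''=O(\eta^2)$. So the model belongs to $\mathcal H_s$ when $c_0$ and $\eta$ are small.

Let $B(v)=\int_0^v(m\bar q-p)$. A change of variables gives

$$B(v)=\tfrac12\sum_\varepsilon(1+c_0\varepsilon)\int_v^{T_\varepsilon(v)}p=c_0\sigma(v)p(v)+O(\sigma(v)^2).$$

Moreover $\bar q-q^*=B'/m^*+O(\sigma^2)$. Integration by parts now yields

$$\mathrm{CV}(v_0)-\mathrm{CA}(v_0)=c_0\eta h^{s+1}\{q^*(v_0)+O(h)+O(\eta h^{s+1})\}.\tag{15}$$

For small $h$, the two cumulative curves are therefore separated by at least $c\eta h^{s+1}$. As $\bar q-q^*$ is supported in an interval of length $h$, AE and VE are separated by at least $c\eta h^s$.

*Alternatives in $\mathcal H_s^\circ$.* Keep $\mathcal U$, $\nu$, $\theta$ and $K_0$ as in the face-value model. Put $\psi(v)=\eta h^s\phi((v-v_0)/h)$. Let $q(u)K_1(u,\cdot)$ place the masses

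$$q^*(u)-\psi(u),\qquad\tfrac12\psi(u+h),\qquad\tfrac12\psi(u-h)$$

at $u$, $u+h$ and $u-h$, respectively. The placebo hazard is unchanged. With $\ell=\lambda^*(t,\cdot\mid0,z)$, the vaccine hazard changes by

$$\tfrac12\psi(v)\{\ell(v-h)-2\ell(v)+\ell(v+h)\}=O(\eta h^{s+2}),$$

and only where $|v-v_0|<h/2$. Furthermore,

$$\bar q-q^*=\tfrac12\psi(\cdot+h)-\psi+\tfrac12\psi(\cdot-h).$$

So the model belongs to $\mathcal H_s^\circ$ for small $\eta$. The efficacy curves differ by $\eta h^s$ at $v_0$, and the cumulative curves differ by $\frac12\eta h^{s+1}\int\phi$ at $v_0-h/2$.

*Bands.* Take $h=(\log n/n)^{1/(4s+5)}$ in the first construction and $h=(\log n/n)^{1/(2s+5)}$ in the second. Choose $J\ge c/h$ centres $v_0$ spaced $3h$ apart. These give alternatives $P_1,\dots,P_J$ with hazards $\lambda_1,\dots,\lambda_J$.

Given its covariates, each subject's infection time and mark can be realized as the first point of a Poisson process on $[0,\tau]\times[0,1]$ with intensity equal to the hazard. Observing the entire processes can only increase total variation distances. In that larger experiment, the likelihood ratios $L_j$ with respect to $P^*$ satisfy, given the covariates,

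$$E^*L_jL_l=\exp\Big\{\sum_{i=1}^n\iint\frac{(\lambda_j-\lambda^*)(\lambda_l-\lambda^*)}{\lambda^*}(t,v\mid R_i,Z_i)\,dt\,dv\Big\}.\tag{16}$$

This equals one for $j\ne l$, because the supports are disjoint. For $j=l$, it is at most $\exp(C\eta^2\log n)$. Hence, for a small fixed $\eta$,

$$E^*\Big(J^{-1}\sum_jL_j-1\Big)^2\le J^{-1}n^{C\eta^2}\to0.$$

Under the mixture of the $P_j$, the band contains at least one of the $J$ alternative curves with probability at least $1-\alpha-o(1)$. By the last display, the same is true under $P^*$. The band also contains the face-value curve with $P^*$-probability at least $1-\alpha-o(1)$. On the intersection of these two events, its width is at least $cw_n$.

*Intervals.* For $\mathcal H_s$, use (14) with $h$ and $v_0$ fixed, chosen so that $(g/m^*)'$ has a constant nonzero sign on the support of $\sigma$. Take $\eta=\eta_0n^{-1/4}$. Then

$$\int g(\bar q-q^*)=-c_0\int(g/m^*)'p\,\sigma+O(\eta^2),$$

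which has exact order $n^{-1/4}$. By (16), the second moment of the likelihood ratio is at most $\exp(C\eta_0^4)$. For small $\eta_0$, the total variation distance from $P^*$ is therefore below $\epsilon$, and the preceding argument applies with one alternative. The same second-moment bound, together with (15), proves the assertions of Example 2.

For $\mathcal H_s^\circ$, use the face-value model with $q=q^*+\eta_0n^{-1/2}\psi_0$, where $\psi_0$ is a fixed smooth function with $\int g\psi_0\neq0$. The target moves by an amount of exact order $n^{-1/2}$, and (16) is at most $\exp(C\eta_0^2)$. $\square$

## REFERENCES

[1] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[2] CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

[3] DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

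[4] DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

[5] EDLEFSEN, P. T., GILBERT, P. B. and ROLLAND, M. (2013). Sieve analysis in HIV-1 vaccine efficacy trials. *Curr. Opin. HIV AIDS* **8** 432–436.

[6] EDLEFSEN, P. T. et al. (2015). Comprehensive sieve analysis of breakthrough HIV-1 sequences in the RV144 vaccine efficacy trial. *PLoS Comput. Biol.* **11** e1003973.

[7] HU, Y. and SCHENNACH, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

[8] HUANG, Y. and LOUIS, T. A. (1998). Nonparametric estimation of the joint distribution of survival time and mark variables. *Biometrika* **85** 785–798.

[9] KOROVKIN, P. P. (1953). On convergence of linear positive operators in the space of continuous functions. *Dokl. Akad. Nauk SSSR* **90** 961–964.

[10] LINDSAY, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17** 722–740.

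[11] LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[12] PRENTICE, R. L. et al. (1978). The analysis of failure times in the presence of competing risks. *Biometrics* **34** 541–554.

[13] ROLLAND, M. et al. (2011). Genetic impact of vaccination on breakthrough HIV-1 sequences from the STEP trial. *Nat. Med.* **17** 366–371.

[14] SHAHN, Z. and MADIGAN, D. (2025). Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506.

[15] SUN, Y. and GILBERT, P. B. (2012). Estimation of stratified mark-specific proportional hazards models with missing marks. *Scand. J. Statist.* **39** 34–52.

[16] SUN, Y., GILBERT, P. B. and MCKEAGUE, I. W. (2009). Proportional hazards models with continuous marks. *Ann. Statist.* **37** 394–426.

[17] VAN ROMPAYE, B., JAFFAR, S. and GOETGHEBEUR, E. (2012). Estimation with Cox models: Cause-specific survival analysis with misclassified cause of failure. *Epidemiology* **23** 194–202.

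[18] WU, P. and MAO, X. (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.
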